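\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}
\title{Nonparametric Identification of Link Misclassification\\ from a Single Strategic Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that one mismeasured network can reveal its own error rates. We study a dense directed network formation game with complete information. Payoffs and the probabilities of false positive and false negative links are unknown smooth functions of the agents' unobserved types, and reports may also be top-censored. Reciprocity and a supported-trust externality point identify both misclassification probabilities, type by type and in closed form. No second report, validation sample, covariate, or parametric assumption is used. Identification comes from the fact that third parties respond to true links, so their choices measure those links again. We construct a consistent estimator of each agent's error rates from a single adjacency matrix. The true link probabilities and the effect of supported trust are then identified, as are the preference parameters of the usual linear specification.
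\begin{description}
\item Keywords: Misclassification, Network formation, Top-censoring, Unobserved heterogeneity
\item JEL Codes: C14, C31, C57
\end{description}
\end{abstract}

\section{Introduction}\label{sec1}

Respondents in network surveys forget some of their links, report others that do not exist, and are often allowed only a limited number of names \citep{HL73,CF17,Gr22}. Correcting for these errors requires knowing how frequent they are, and most surveys ask about each directed link only once. \citet{CU23} introduced misclassification into a game of strategic network formation. They obtain an outer identified set, and their recommended confidence intervals take a union over the error rates that the researcher considers plausible. In their application, admitting a false positive rate of up to 3\% lengthens an interval by a factor of as much as 14. They leave top-censoring as an open problem. In this paper, we ask whether the error rates can be learned from the network itself.

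This appears impossible when the rates vary across people. An agent who reports few links may be unsociable or forgetful, and neither trait is observed. If dyads are independent given the agents' types, the two explanations are indeed observationally equivalent (Remark \ref{rem:none}).

We show that strategic interaction separates them. We consider a nonparametric class of games that includes the payoffs of \citet{CU23}, but we let agents respond to realized links instead of beliefs. Suppose that $i$ and $j$ value \emph{supported trust}, the share of agents who link to both of them. A true link from $k$ to $i$ then makes $i$ slightly more likely to be connected to the other agents whom $k$ links to. It has this effect whether or not $k$ reports it, and an invented link has no such effect. Each link therefore has three measurements: the report of $k$, the reverse report of $i$, which is informative because of reciprocity, and the pattern of links around the pair.

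Our main result (Theorem \ref{thm:id}) expresses both misclassification probabilities in closed form through the distribution of reported dyads and the centered third moments of reported triads. The probabilities may depend in an unknown way on the unobserved types of the respondent and of the person named. They may also depend on true degrees, and they include the links lost to a cap on nominations. When the errors depend only on the respondent, true out-degrees are recovered even if every respondent reaches the cap.

The triad moments are of order $1/n$ in a network of $n$ agents, so they disappear from the limit of every subgraph frequency. Theorem \ref{thm:est} shows that they can nevertheless be estimated from one network, locally at the unobserved type of any given agent. The result holds simultaneously over all equilibria whose network statistics concentrate around a smooth limit.

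Our work relates first to the literature on noisy networks. \citet{CKY22} prove that subgraph densities cannot be consistently estimated from one noisy copy of an unrestricted network, and they estimate constant error rates from three copies. \citet{MK26} use a network observed repeatedly over time. \citet{Bu03}, \citet{CF17}, and \citet{Ne18} estimate heterogeneous reporting errors from multiple reports of the same link. \citet{LQT25} identify both rates from covariate variation together with either two measures of the network or the two reports of a link known to be undirected. \citet{Pe18} reconstructs a network from one measurement under a block-model prior. In our setting each true link is directed and is reported once, and there is no prior. To our knowledge, no earlier result nonparametrically identifies error rates that depend on unobservables from such data.

Second, the paper relates to misclassification in discrete choice. \citet{HAS98} identify constant rates from the shape or the tails of the choice probability, and \citet{Le00} allows covariate-dependent rates when an excluded regressor is available. The algebra of Lemma \ref{lem:three} is a version of the three-measurement argument of \citet{Ma06} and \citet{Hu08}. What is new is that equilibrium behavior supplies the third measurement.

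Third, complete-information network games with correctly measured links are studied by \citet{dPRT18}, \citet{Sh20}, \citet{GL26}, and \citet{GLX26}, whose general results are bounds. \citet{DGS26} separate transitivity from homophily using panel data. The idea that weak dependence within a large group identifies interactions appears in \citet{Gr08} and, for random graphs, in \citet{MX23}. Our estimator combines signed triangles \citep{BDER16}, singular value thresholding \citep{Ch15}, and codegree distances \citep{ZLZ17,Au22}.

Section \ref{sec2} sets out the game and the reporting process. Section \ref{sec3} gives the identification results, Section \ref{sec4} the estimator, and Section \ref{sec5} the limitations of the analysis. Proofs are in the appendix.

\section{Network Formation Game with Misclassification and Censoring}\label{sec2}

Agent $i\in\{1,\dots,n\}$ has a type $\xi_i\in[0,1]^d$. The researcher need not observe any coordinate of it. The true adjacency matrix is $G^*$ and the reported one is $G$. We write $Y^*_{ij}=(G^*_{ij},G^*_{ji})$ and $Y_{ij}=(G_{ij},G_{ji})$ for the true and reported dyads. For $g=(g_1,g_2)\in\{0,1\}^2$, let $e(g)=(1,g_1,g_2)^\top$, with coordinates numbered $0,1,2$. The network statistics of the pair $(i,j)$ form the $3\times3$ matrix
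\[
U_{ij}=\frac1n\sum_{k\ne i,j}e(Y^*_{ki})\,e(Y^*_{kj})^\top=U_{ji}^\top .
\]
Row $0$ and column $0$ contain the in-degrees and out-degrees of $i$ and $j$. Entry $(1,1)$ is supported trust, $n^{-1}\sum_kG^*_{ki}G^*_{kj}$. The remaining entries count directed two-step paths and common targets. We use $|\cdot|$ for the largest absolute entry.

A network is an \emph{equilibrium} if
\begin{equation}\label{eq:eq}
Y^*_{ij}=f(\xi_i,\xi_j,U_{ij},\varepsilon_{\{ij\}})\qquad\text{for all }i<j,
\end{equation}
where $f$ is an unknown Borel function that gives the pair's response to the rest of the network. Let $P(g\mid x,y,v)=\Pr(f(x,y,v,\varepsilon_{\{ij\}})=g)$ for $v\in\mathbb R^{3\times3}$. Fix an integer $s\ge2$ with $s>d/2$. A function is \emph{smooth} if it is $C^s$ on a neighborhood of its domain.

\begin{assumption}\label{A1}
(i) The types are i.i.d.\ with distribution $\mu$ and support $\mathcal X$. The shocks $\varepsilon_{\{ij\}}$ are i.i.d.\ across dyads and independent of the types.
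(ii) $P$ is positive and smooth in $(x,y,v)$, and $P(g_1,g_2\mid x,y,v)=P(g_2,g_1\mid y,x,v^\top)$.
(iii) There is $L<\infty$ such that, for all $x,y$ and every ball of radius $\eta$, the function $f(x,y,\cdot,\varepsilon_{\{ij\}})$ is nonconstant on the ball with probability at most $L\eta$.
\end{assumption}

The support $\mathcal X$ may be a continuum, a finite set, or a single point.

\begin{example}\label{ex}
Take the payoffs of \citet{Le15} and \citet{CU23}, with a smooth unknown function $\alpha$ in place of the covariate index. Nash equilibrium under complete information requires
\[
G^*_{ij}=1\Big\{\alpha(\xi_i,\xi_j)+\beta_1G^*_{ji}+\frac{\beta_2}{n}\sum_{k\ne i,j}G^*_{kj}+\frac{\beta_3}{n}\sum_{k\ne i,j}G^*_{ki}G^*_{kj}+\varepsilon_{ij}\ge0\Big\}.
\]
Let the $-\varepsilon_{ij}$ be i.i.d.\ with a smooth cdf $F$ whose density is positive and bounded. Given $U_{ij}$, the two equations of a dyad have one or two solutions. If $\beta_1>0$, the two solutions are $(0,0)$ and $(1,1)$, and a dyad-specific coin picks $(1,1)$ with an unknown probability $\varphi\in[0,1]$. If $\beta_1<0$, they are $(1,0)$ and $(0,1)$, and the coin is fair. Then $P$ is a polynomial in values of $F$. The outcome changes only when one of two shocks crosses one of two thresholds, so Assumption \ref{A1} holds with $L=8(|\beta_2|+|\beta_3|)\sup F'$.
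\end{example}

Equation \eqref{eq:eq} settles multiplicity within a dyad independently across dyads. The system as a whole may still have many solutions. For a continuous matrix-valued function $u$, define
\[
p_u(x,y)=\sum_ge(g)P(g\mid x,y,u(x,y)),\qquad \Psi(u)(x,y)=\int p_u(z,x)\,p_u(z,y)^\top d\mu(z).
\]
A \emph{limit equilibrium} is a smooth $u$ on $[0,1]^{2d}$ such that $u(y,x)=u(x,y)^\top$ and $\Psi(u)=u$ on $\mathcal X^2$. Given $u$, an equilibrium is \emph{regular} if
\[
\max_{i\ne j}|U_{ij}-u(\xi_i,\xi_j)|\le\delta_n:=n^{-1/2}\log n .
\]

\begin{assumption}\label{A2}
There is a limit equilibrium $u$ such that $G^*$ is a regular equilibrium with probability tending to one.
\end{assumption}

This is the counterpart of the symmetric-equilibrium assumption of \citet{Le15}: agents of the same type occupy similar positions. Selection among regular equilibria is unrestricted and may depend on all the shocks. The next lemma gives primitive conditions.

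\begin{lemma}\label{lem:reg}
Let Assumption \ref{A1} hold.
(i) If $L<1/2$, there is a limit equilibrium for which, with probability tending to one, every equilibrium is regular.
(ii) Let $f$ be nondecreasing in $v$. Let $u$ be a limit equilibrium that is stable, meaning that $D\Psi(u)\psi\le\lambda\psi$ entrywise on $\mathcal X^2$ for some $\lambda<1$ and some continuous $\psi$ with positive entries and $\psi(y,x)=\psi(x,y)^\top$. Then a regular equilibrium exists with probability tending to one.
\end{lemma}

Part (ii) puts no bound on $L$. In Example \ref{ex}, $f$ is nondecreasing when $\beta_1,\beta_2,\beta_3\ge0$.

Reporting has two stages. The respondent first recalls her links imperfectly, and the survey then truncates her list.

\begin{assumption}\label{A3}
The variables $\omega_{ij},\omega'_{ij}$, $i\ne j$, are i.i.d.\ uniform on $[0,1]$ and independent of types and shocks.
(i) There are smooth functions $r_0,r_1\ge0$ of $(x,y,v)$ with $r_0+r_1<1$ such that the recalled links are
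\[
\tilde G_{ij}=1\{\omega_{ij}\le r_0+(1-r_0-r_1)G^*_{ij}\},
\]
with $r_0,r_1$ evaluated at $(\xi_i,\xi_j,U_{ij})$.
(ii) For some $\tau\in(0,1]$, agent $i$ reports all her recalled links if there are at most $\lfloor\tau n\rfloor$ of them. Otherwise she reports the $\lfloor\tau n\rfloor$ with the smallest $\omega'_{ij}$.
\end{assumption}

The case $\tau=1$ is a survey with no cap. Dependence on $U_{ij}$ allows agents with many links to forget more, and popular agents to be named more readily.

We now define the parameters of interest. Write $p_u=(1,p_1,p_2)^\top$ and evaluate $r_0,r_1$ at $(x,y,u(x,y))$. In the limit, type $x$ recalls a share $\nu(x)=\int[r_0+(1-r_0-r_1)p_1(x,y)]\,d\mu(y)$ of the agents and reports a fraction $\theta(x)=\min\{1,\tau/\nu(x)\}$ of them. The overall false positive and false negative probabilities of type $x$ reporting on type $y$ are
\[
\rho_0(x,y)=\theta(x)r_0,\qquad\rho_1(x,y)=1-\theta(x)(1-r_1).
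\]
Let $\kappa=1-\rho_0-\rho_1$, which is positive. If $r_0$ and $r_1$ depend only on the respondent's own type and degrees, these probabilities do not depend on $y$. We then call the errors \emph{respondent-specific}.

\begin{remark}[No identification without a response to the network]\label{rem:none}
Suppose that $\tau=1$ and that $f,r_0,r_1$ do not depend on $v$. Take any smooth $r'_0,r'_1$ with $0\le r'_l\le r_l$. Misclassifying at rates $(r_l-r'_l)/(1-r'_0-r'_1)$ and then at rates $r'_l$ is the same as misclassifying at rates $r_l$. Absorbing the first stage into $f$ gives a model with rates $r'_l$ and the same distribution of $G$ for every $n$. The same splitting is possible whenever dyads are independent given types. This includes the incomplete-information game with independent shocks, once its parametric form is dropped.
\end{remark}

\section{Identification Analysis}\label{sec3}

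For types $(x,y)$ and statistics $v$, draw a true dyad $Y^*=(Y^*_1,Y^*_2)$ from $P(\cdot\mid x,y,v)$. Misclassify its two links independently at rates $r_l(x,y,v)$ and $r_l(y,x,v^\top)$, and retain them with probabilities $\theta(x)$ and $\theta(y)$. Call the result $Y$. For a function $h$ on $\{0,1\}^2$ and $l,l'\in\{1,2\}$, define
\[
Q_{xy}(h)=E\,h(Y),\qquad m^l_{xy}(h)=\Cov(h(Y),Y^*_l),\qquad a^{ll'}_{xy}(h)=\frac{\partial}{\partial v_{ll'}}E\,h(Y),
\]
all at $v=u(x,y)$. Thus $Q$ is the distribution of a reported dyad, $m^l$ is its covariance with a true link, and $a^{ll'}$ is its response to a network statistic. The \emph{triad moments} are
\begin{align}
T_{xyz}(h_1,h_2,h_3)&=S_{xyz}(h_1,h_2,h_3)+S_{yzx}(h_2,h_3,h_1)+S_{zxy}(h_3,h_1,h_2),\label{eq:T}\\
S_{xyz}(h_1,h_2,h_3)&=\sum_{l,l'=1}^2a^{ll'}_{xy}(h_1)\,m^{3-l'}_{yz}(h_2)\,m^l_{zx}(h_3).\notag
\end{align}
Informally, $T/n$ is the centered third moment of $h_1(Y_{ij})$, $h_2(Y_{jk})$, and $h_3(Y_{ki})$ for agents of types $x,y,z$. Each of its three terms is the response of one dyad to the true links in the other two.

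Theorem \ref{thm:est} shows that $Q$ and $T$, at the types of any given agents, are consistently estimable from $G$ alone. We therefore call a quantity \emph{identified} if it is determined by $(Q,T)$.

For the pair of types under consideration, put
\[
q=Q(g_1),\quad h_\pm=g_1\pm g_2,\quad h_\times=(g_1-Q(g_1))(g_2-Q(g_2)),\quad c=Q(h_\times).
\]
So $q$ is the reported link probability and $c$ is the covariance between the two reports in a dyad. The next lemma shows that it is enough to learn $m^1$ up to scale.

\begin{lemma}\label{lem:three}
Fix $(x,y)$ with $c\neq0$. Let $(m_1,m_2,m_3)$ be any positive multiple of the vector $(m^1_{xy}(g_1),m^1_{xy}(g_2),m^1_{xy}(h_\times))$, and put $t=\sqrt{(m_3/c)^2+4m_1m_2/c}$. Then, at $(x,y)$,
\begin{equation}\label{eq:closed}
\kappa=\frac{tc}{m_2},\qquad p_1=\frac12\Big(1-\frac{m_3}{tc}\Big),\qquad\rho_0=q-\kappa p_1,\qquad\rho_1=1-\kappa-\rho_0 .
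\end{equation}
\end{lemma}

To extract $m^1$ from $T$, we use a restriction that the payoffs of Example \ref{ex} satisfy.

\begin{condition}\label{C1}
The functions $P,r_0,r_1$ depend on $v$ only through degrees and supported trust. That is, they do not depend on $v_{12},v_{21},v_{22}$.
\end{condition}

\begin{theorem}\label{thm:id}
Let Assumptions \ref{A1}--\ref{A3} hold. Fix $x\in\mathcal X$ and abbreviate $T_{xxx}(h_+,h_-,h_-)$ by $T_{+--}$, and similarly for other arguments.
\begin{enumerate}
\item[(i)] Suppose that Condition \ref{C1} holds, $T_{+--}\ne0$, and $c_{xx}\ne0$. Define
\[
\vartheta=\sqrt{-\frac{3T_{+--}}{T_{+++}}},\qquad\chi=\frac12\Big(\frac{3T_{\times++}}{T_{+++}}-\frac{T_{\times--}}{T_{+--}}\Big).
\]
Then $\rho_0(x,x)$ and $\rho_1(x,x)$ are given by \eqref{eq:closed} with $(m_1,m_2,m_3)=(1+\vartheta,1-\vartheta,2\chi)$. In particular, respondent-specific error rates are identified at $x$.
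\item[(ii)] Suppose that Condition \ref{C1} holds, $T_{+--}\ne0$, and $T_{\circ--}\ne0$, where $h_\circ=h_\times-\chi h_+$ is formed at $(x,x)$. Then $\rho_0(y,x)$ and $\rho_1(y,x)$ are identified for every $y\in\mathcal X$ with $c_{yx}\ne0$. They are given by Lemma \ref{lem:three} and
\[
\frac{m^1_{yx}(h)}{m^1_{yx}(g_1)}=\frac{T_{xxy}(h_\circ,g_2,h)}{T_{xxy}(h_\circ,g_2,g_1)} .
\]
\item[(iii)] Without Condition \ref{C1}, suppose that $T_{+++}\ne0$, $c_{xx}\ne0$, and $\rho_0(x,x)$ is known, for example because there are no false positives. The cubic polynomial $t\mapsto T_{xxx}(h_\times-th_+,h_\times-th_+,h_\times-th_+)$ has exactly one multiple root $\chi$. With $\tilde q=q-\rho_0$,
\[
\rho_1(x,x)=1-\rho_0-\frac{\chi\tilde q^2-\chi c-2\tilde qc}{\chi\tilde q-c}.
\]
\item[(iv)] Suppose that Condition \ref{C1} holds, that $r_0,r_1$ do not depend on $v_{11}$, and that the error rates at $(x,x)$, $(x,y)$, and $(y,x)$ are identified. Then the true dyad distribution $P(\cdot\mid x,y,v)$ and its derivative in $v_{11}$ are identified at $v=u(x,y)$.
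\end{enumerate}
\end{theorem}

All the nonvanishing conditions are statements about $(Q,T)$, so they can be examined in the data. The condition $c\ne0$ says that the two links of a dyad are correlated. The condition $T_{+--}\ne0$ says that supported trust moves the reported link probability. If recall does not depend on $v_{11}$, then $T_{\circ--}\ne0$ says that supported trust moves the odds ratio $P(1,1)P(0,0)/[P(1,0)P(0,1)]$. In Example \ref{ex} with normal shocks and $\beta_1\beta_3\ne0$, this last condition fails only at isolated values of the payoff index. These statements are verified in the appendix.

\begin{corollary}\label{cor:lin}
Consider Example \ref{ex} under Assumptions \ref{A2} and \ref{A3}, with respondent-specific errors and $\beta_1\beta_3\ne0$.
(i) The error rates of every type and the true link probabilities of every pair of types are identified, with $\alpha$, $F$, and $\varphi$ unknown.
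(ii) If $F$ is known, $\beta_1>0$, and pairs coordinate on the mutual link ($\varphi=1$), then $\beta_1$, $\beta_3$, and the function $\alpha+\beta_2u_{01}$ are identified. If also $\alpha=X^\top\beta_4$ for an observed function $X$ of the two types, and $(u_{01},X)$ has a nonsingular second moment matrix, then $\beta_2$ and $\beta_4$ are identified.
\end{corollary}

\section{Estimation}\label{sec4}

The estimator has three steps and does not require solving the game.

\emph{Residuals.} For $h\in\{g_1,g_2,g_1g_2\}$, let $H^h$ be the matrix with entries $h(Y_{ij})$ and zero diagonal. Delete from its singular value decomposition all components with singular value above $t_n=\sqrt n(\log n)^3$. Set the diagonal of what remains to zero, and call the result $\hat N^h$.

\emph{Weights.} Let $\hat\Gamma_{il}=n^{-1}\sum_{k\ne i,l}1\{Y_{ik}=Y_{lk}\}$ and $\hat D^2_{ij}=n^{-1}\sum_{l\ne i,j}(\hat\Gamma_{il}-\hat\Gamma_{jl})^2$. For a bandwidth $b_n$, let $\hat W^i$ be the diagonal matrix with entries $\hat w^i_j=\max\{0,1-\hat D^2_{ij}/b_n^2\}$.

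\emph{Local moments.} Define
\[
\hat Q_{ij}(h)=\frac{(\hat w^i)^\top H^h\hat w^j}{\tr\hat W^i\,\tr\hat W^j},\qquad
\hat T_{ijk}(h_1,h_2,h_3)=\frac{n\,\tr(\hat W^i\hat N^{h_1}\hat W^j\hat N^{h_2}\hat W^k\hat N^{h_3})}{\tr\hat W^i\,\tr\hat W^j\,\tr\hat W^k}.
\]
Extend these linearly in each argument, with $\hat Q(1)=1$ and with $\hat T=0$ when an argument is constant.

The weights find agents of similar type under the following assumption.

\begin{assumption}\label{A4}
For any distinct $x,y\in\mathcal X$ there is $z\in\mathcal X$ with $Q_{xz}\ne Q_{yz}$.
\end{assumption}

Let $\Gamma(x,y)=\int\sum_gQ_{xz}(\{g\})Q_{yz}(\{g\})\,d\mu(z)$ and $D^2(x,y)=\int(\Gamma(x,z)-\Gamma(y,z))^2d\mu(z)$. Define $\varpi(b)=\sup\{|x-y|:x,y\in\mathcal X,\ D(x,y)\le b\}$ and $\gamma=1/(4d+2)$.

\begin{theorem}\label{thm:est}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $b_n\to0$ with $b_n\ge n^{-\gamma/(4d)}$ for large $n$. There is a constant $C$ such that for any agents $i,j,k$, not necessarily distinct,
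\[
|\hat Q_{ij}-Q_{\xi_i\xi_j}|+|\hat T_{ijk}-T_{\xi_i\xi_j\xi_k}|\le C\varpi(b_n)+n^{-\gamma}b_n^{-3d}(\log n)^C
\]
holds simultaneously for all regular equilibria with probability $1-o(1)$. The $o(1)$ does not depend on $(i,j,k)$, and the right side tends to zero. If $\mathcal X$ is finite, the right side can be replaced by $n^{-\gamma}(\log n)^C$.
\end{theorem}

The choice $b_n=1/\log n$ is valid for every $d$. Estimate the error rates by substituting $(\hat Q,\hat T)$ in Theorem \ref{thm:id}, truncating to $[0,1]$ and using $0$ where a formula is undefined. In part (iii), estimate $\chi$ by minimizing the sum of the absolute values of the estimated cubic and its derivative.

\begin{corollary}\label{cor:est}
Let the assumptions of Theorem \ref{thm:est} hold. If the conditions of Theorem \ref{thm:id}(i), or those of (iii), hold for $\mu$-almost every $x$, then for $l=0,1$ and each $i$,
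\[
\hat\rho_{l,ii}-\rho_l(\xi_i,\xi_i)\to_p0\qquad\text{and}\qquad\frac1n\sum_j|\hat\rho_{l,jj}-\rho_l(\xi_j,\xi_j)|\to_p0 .
\]
If the conditions of part (ii) hold for almost every pair of types, then $\hat\rho_{l,ij}-\rho_l(\xi_i,\xi_j)\to_p0$ for each $i\ne j$.
\end{corollary}

\section{Conclusion}\label{sec5}

Strategic interaction places misclassified links on both sides of the linking equation. We have shown that it also identifies the misclassification probabilities, even when they depend on the same unobservables as preferences and reports are top-censored.

The results have limits. They require agents to respond to realized links, so they do not shrink the identified set in the incomplete-information game of \citet{CU23}. The asymptotics are dense, as theirs are, and the cap on nominations is proportional to $n$. The two recall errors within a dyad must be conditionally independent. Finally, our convergence rates are slow, we do not claim that they are optimal, and we provide no confidence intervals. Inference and sparse networks remain open.

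\appendix
\section{Proofs}

Throughout, $C$ is a constant that depends only on the model. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and $u_{ij}=u(\xi_i,\xi_j)$. ``With high probability'' means with probability tending to one. We often use Hoeffding's inequality in the following form: polynomially many averages of $n$ independent bounded terms are, with high probability, all within $C\sqrt{\log n/n}=o(\delta_n)$ of their means.

\subsection{Proof of Lemma \ref{lem:reg}}

(i) By Assumption \ref{A1}(iii), $|p_u-p_{u'}|\le L|u-u'|$ pointwise. Hence $\Psi$ is a contraction with modulus $2L$ on the continuous functions on $[0,1]^{2d}$. Its fixed point $u$ satisfies $u(y,x)=u(x,y)^\top$. For each $y$, the function $\phi=u(\cdot,y)$ solves
\[
\phi(x)=\int p_u(z,x)\sum_ge(g)^\top P(g\mid z,y,\phi(z))\,d\mu(z).
\]
Hold $p_u$ fixed. The right side is then a $C^s$ map of $(y,\phi)$ into the continuous functions, and it is $L$-Lipschitz in $\phi$. By the implicit function theorem, $y\mapsto u(\cdot,y)$ is $C^s$. So is $y\mapsto p_u(\cdot,y)$, and therefore $u=\Psi(u)$ is smooth.

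Let $\bar U_{ij}$ be the statistics of the network with dyads $f(\xi_i,\xi_j,u_{ij},\varepsilon_{\{ij\}})$. Hoeffding's inequality, applied to the shocks and then to the types, gives $\max|\bar U_{ij}-u_{ij}|=o(\delta_n)$ with high probability. It also shows that each agent has at most $n(L\eta+o(\delta_n))$ dyads whose response is nonconstant within distance $\eta$ of $u_{ij}$. This holds for all $\eta\in[0,1]$ at once, by monotonicity and a grid of mesh $1/n$. Take any equilibrium and put $\eta=\max|U_{ij}-u_{ij}|$. The two networks differ only on the dyads just counted, so $\eta\le2L\eta+o(\delta_n)$.

(ii) Let $\eta=\delta_n/\sup|\psi|$, and let $Y^\pm$ be the networks obtained by evaluating $f$ at $u\pm\eta\psi$. With high probability their statistics equal $\Psi(u\pm\eta\psi)+o(\delta_n)=u\pm\eta D\Psi(u)\psi+o(\delta_n)$. Thus the statistics of $Y^+$ are at most $u+\eta\psi$, and those of $Y^-$ are at least $u-\eta\psi$. The right side of \eqref{eq:eq} is therefore a monotone map of the order interval $[Y^-,Y^+]$ into itself. Tarski's theorem gives a fixed point, and it is regular. \qed

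\subsection{Proofs of the Results in Section \ref{sec3}}

\begin{proof}[Proof of Lemma \ref{lem:three}]
Let $p=p_1(x,y)$, $\kappa'=\kappa(y,x)$, and $c^*=\Cov(Y^*_1,Y^*_2)$. Given $Y^*$, the two reports are independent, with means affine in $Y^*_1$ and $Y^*_2$ and slopes $\kappa$ and $\kappa'$. Hence $E[h_\times(Y)\mid Y^*]=\kappa\kappa'(Y^*_1-p)(Y^*_2-p_2)$ and $c=\kappa\kappa'c^*$. Since $(Y^*_1-p)^2=p(1-p)+(1-2p)(Y^*_1-p)$,
\begin{equation}\label{eq:m}
m^1(g_1)=\kappa p(1-p),\qquad m^1(g_2)=c/\kappa,\qquad m^1(h_\times)=(1-2p)c .
\end{equation}
Because $(1-2p)^2+4p(1-p)=1$, the unknown multiple equals $t$. Now \eqref{eq:closed} follows from \eqref{eq:m} and $q=\rho_0+\kappa p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
At types $(x,x)$ and any symmetric $v$, the distribution of $(Y^*,Y)$ is invariant under exchanging the two agents. The matrix $u(x,x)$ is symmetric and remains so when its $(1,1)$ entry changes. Hence $a^{11}(h_-)=0$, and
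\[
m^1(h_+)=m^2(h_+)=:m_+,\quad m^1(h_-)=-m^2(h_-)=:m_-,\quad m^1(h_\times)=m^2(h_\times)=:m_\times .
\]
Here $m_\pm=\frac\kappa2\mathrm{Var}(Y^*_1\pm Y^*_2)$, which is positive because $P$ is. Under Condition \ref{C1}, only $a:=a^{11}$ can be nonzero, and
\begin{equation}\label{eq:T1}
\begin{split}
T_{xyz}(h_1,h_2,h_3)={}&a_{xy}(h_1)m^2_{yz}(h_2)m^1_{zx}(h_3)+a_{yz}(h_2)m^2_{zx}(h_3)m^1_{xy}(h_1)\\
&+a_{zx}(h_3)m^2_{xy}(h_1)m^1_{yz}(h_2).
\end{split}
\end{equation}

(i) Equation \eqref{eq:T1} gives $T_{xxx}(h,h_-,h_-)=-a(h)m_-^2$ for every $h$, and
\[
T_{+++}=3a(h_+)m_+^2,\qquad T_{\times++}=a(h_\times)m_+^2+2a(h_+)m_+m_\times .
\]
Thus $T_{+--}\ne0$ if and only if $a(h_+)\ne0$. In that case $\vartheta=m_-/m_+$ and $\chi=m_\times/m_+$. The vector $(1+\vartheta,1-\vartheta,2\chi)$ is then $2/m_+$ times $(m^1(g_1),m^1(g_2),m^1(h_\times))$, and Lemma \ref{lem:three} applies.

(ii) We have $m^1_{xx}(h_\circ)=m^2_{xx}(h_\circ)=m_\times-\chi m_+=0$. The last two terms of \eqref{eq:T1} therefore vanish, leaving
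\[
T_{xxy}(h_\circ,g_2,h)=a_{xx}(h_\circ)\,m^2_{xy}(g_2)\,m^1_{yx}(h).
\]
The first factor is nonzero because $T_{\circ--}\ne0$. The second equals $m^1_{yx}(g_1)>0$. This gives the stated ratio, which is a positive multiple of $m^1_{yx}(h)$.

(iii) Let $\bar a=\sum_{l,l'}a^{ll'}_{xx}$. By \eqref{eq:T}, the polynomial equals $3(\bar a(h_\times)-t\bar a(h_+))(m_\times-tm_+)^2$. Its leading coefficient is $-T_{+++}\ne0$, so its only multiple root is $\chi=m_\times/m_+$. By \eqref{eq:m} and $\tilde q=\kappa p$,
\[
\chi\,[\tilde q(\kappa-\tilde q)+c]=(\kappa-2\tilde q)c .
\]
This equation is linear in $\kappa$ with coefficient $\chi\tilde q-c=-c(\tilde q^2+c)/(\kappa m_+)$. The coefficient is nonzero because $\tilde q^2+c=\kappa^2P(1,1)>0$. Solving for $\kappa$ gives the formula.

(iv) For any pair of types, the matrix $(m^l(g_{l'}))_{l,l'}$ is the covariance matrix of $Y^*$ times a positive diagonal matrix, so it is nonsingular. It is known once $Q$ and the error rates in both directions are known. Choose linear combinations $h_2,h_3$ of $g_1,g_2$ with $(m^1_{yx},m^2_{yx})(h_2)=(0,1)$ and $(m^1_{xx},m^2_{xx})(h_3)=(1,0)$. Then \eqref{eq:T1} gives $T_{xyx}(h,h_2,h_3)=a_{xy}(h)$. The $4\times4$ matrix $\Pr(Y\mid Y^*)$ is known, invertible, and free of $v_{11}$. Its inverse maps $Q_{xy}$ to $P$ and $a_{xy}$ to $\partial P/\partial v_{11}$.
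\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lin}]
(i) Let $\iota=\alpha+\beta_2u_{01}+\beta_3u_{11}$ be the payoff index. At $(x,x)$, let $A$ be the probability that an agent links whatever her partner does, and let $B$ be the probability that she never links. Put $R=1-A-B>0$. Then $dA/d\iota>0>dB/d\iota$. If $\beta_1>0$, we have $P(1,0)=P(0,1)=AB$ and
\begin{align*}
P(1,1)&=\varphi(1-B)^2+(1-\varphi)(2A(1-B)-A^2)\ge A^2+2AR,\\
P(0,0)&=(1-\varphi)(1-A)^2+\varphi(2B(1-A)-B^2)\ge B^2 .
\end{align*}
If $\beta_1<0$, we have $P(1,1)=A^2$, $P(0,0)=B^2$, and $P(1,0)=P(0,1)\ge(A+R)B$. In both cases $c^*=P(1,1)P(0,0)-P(1,0)P(0,1)\ne0$, and differentiation gives $dP(1,1)/d\iota>0>dP(0,0)/d\iota$. Since $E(Y^*_1+Y^*_2)=1+P(1,1)-P(0,0)$ and $\beta_3\ne0$, it follows that $a(h_+)\ne0$. Parts (i) and (iv) of Theorem \ref{thm:id} now apply at all types.

(ii) With $\varphi=1$,
\[
P(1,1)=F(\iota_{xy}+\beta_1)F(\iota_{yx}+\beta_1),\qquad P(1,0)=F(\iota_{xy})(1-F(\iota_{yx}+\beta_1)).
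\]
At $y=x$ these determine $\iota_{xx}$ and $\beta_1$. The derivative $\partial P(1,1)/\partial v_{11}=2\beta_3(FF')(\iota_{xx}+\beta_1)$ then determines $\beta_3$. For $y\ne x$, a change in $(\iota_{xy},\iota_{yx})$ that preserves $P(1,1)$ moves the two indices in opposite directions, and so changes $P(1,0)$. Hence $\iota$ is identified. The function $u=\Psi(u)$ is an average over agents of products of identified link probabilities. So $\iota-\beta_3u_{11}=\alpha+\beta_2u_{01}$ is identified, and the last claim follows by linear projection.
\end{proof}

\emph{The odds ratio.} The function $E[h_\circ(Y)\mid Y^*=g]-Q(h_\circ)$ is nonzero and orthogonal under $P$ to $1,g_1,g_2$. It is therefore a nonzero multiple of $(-1)^{g_1+g_2}/P(g)$. If recall does not depend on $v_{11}$, then $a(h_\circ)$ is a nonzero multiple of $\sum_g(-1)^{g_1+g_2}\partial\log P(g)/\partial v_{11}$, the derivative of the log odds ratio. With normal shocks, $R/A\to\infty$ as $\iota\to-\infty$, so the bounds above show that the odds ratio tends to $\infty$ or $0$. It is thus a nonconstant analytic function of $\iota$, and its derivative has isolated zeros.

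\subsection{Proof of Theorem \ref{thm:est}}

We condition on the types. We restrict attention to the event, of high probability by Hoeffding's inequality, on which the sample analogs of the integrals defining $\Psi(u)$, $\nu$, $\Gamma$, and $D^2$ are within $\delta_n$ of those integrals at all sample types. The notation $A\lesssim\epsilon_n$ means that $|A|\le\epsilon_n(\log n)^C$ with high probability, simultaneously for all regular equilibria. We will use
\begin{equation}\label{eq:gamma}
\gamma\le1/6,\qquad\gamma+\gamma d/2\le1/4 .
\end{equation}

Let $\hat\theta_i=1$ if agent $i$ is not censored. Otherwise let $\hat\theta_i$ be the largest $\omega'_{ij}$ among her reported links. Then $G_{ij}=\tilde G_{ij}1\{\omega'_{ij}\le\hat\theta_i\}$. Let $\zeta_{ij}=\zeta_{ji}$ collect the shock and the four uniform variables of a dyad. The true, recalled, and reported outcomes of the dyad are functions of $\zeta_{ij}$ and an argument $\mathbf v\in\mathbb R^{3\times3}\times[0,1]^2$. The realized argument and its limit are
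\[
\mathbf U_{ij}=(U_{ij},\hat\theta_i,\hat\theta_j),\qquad\mathbf u_{ij}=(u_{ij},\theta(\xi_i),\theta(\xi_j)).
\]
Call a dyad \emph{unstable} on a set of arguments if these outcomes are not constant on it. By Assumption \ref{A1}(iii) and the smoothness of $r_0,r_1$, every ball of radius $\eta$ lying within unit distance of $\mathbf u_{ij}$ satisfies
\begin{equation}\label{eq:unstable}
\Pr(\text{the dyad is unstable on the ball})\le C\eta .
\end{equation}
Call the outcomes at $\mathbf u_{ij}$ the \emph{baseline}. They are independent across dyads, and the reported baseline $\bar Y_{ij}$ has distribution $Q_{\xi_i\xi_j}$.

\begin{lemma}\label{lem:base}
With high probability, in every regular equilibrium, $\max_{i\ne j}|\mathbf U_{ij}-\mathbf u_{ij}|\le C\delta_n$, and each agent has at most $Cn\delta_n$ dyads whose outcomes differ from the baseline.
\end{lemma}

\begin{proof}
True and recalled links do not depend on $\hat\theta$. By regularity, \eqref{eq:unstable}, and Hoeffding's inequality, at most $Cn\delta_n$ of them per agent differ from the baseline. Applying Hoeffding's inequality to the baseline on a grid of values of $t$ gives
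\[
n^{-1}\sum_j\tilde G_{ij}1\{\omega'_{ij}\le t\}=t\nu(\xi_i)+O(\delta_n)
\]
uniformly in $i$ and $t\in[0,1]$. If $i$ is censored, then $\hat\theta_i\nu(\xi_i)=\tau+O(\delta_n)$. If she is not, then $\nu(\xi_i)\le\tau+O(\delta_n)$. Since $\inf\nu>0$, in both cases $\hat\theta_i=\theta(\xi_i)+O(\delta_n)$. A second application of \eqref{eq:unstable} and Hoeffding's inequality covers the reported links.
\end{proof}

\paragraph{A coupling.}
Let $\mathcal B_{ij}$ be the ball of radius $\delta_n\log n$ around $\mathbf u_{ij}$. The dyad is unstable on it with probability at most $\pi:=C\delta_n\log n$. Using independent randomization, enlarge this event to one of probability exactly $\pi$, with indicator $I_{ij}$. On an extension of the probability space, write $\zeta_{ij}=\zeta^{(I_{ij})}_{ij}$. Here $\zeta^{(t)}_{ij}$ has the distribution of $\zeta_{ij}$ given $I_{ij}=t$, and the variables $I_{ij},\zeta^{(0)}_{ij},\zeta^{(1)}_{ij}$, $i<j$, are mutually independent. The outcomes $Y^{*0}_{ij},Y^0_{ij}$ generated by $\zeta^{(0)}_{ij}$ are constant on $\mathcal B_{ij}$. By Lemma \ref{lem:base}, they are the realized outcomes whenever $I_{ij}=0$.

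Let $M^h_{ij}=Q_{\xi_i\xi_j}(h)$ for all $i,j$. All other arrays defined here have zero diagonal. For $i\ne j$, put
\[
N^h_{ij}=h(Y_{ij})-M^h_{ij}=B^h_{ij}+R^h_{ij},\qquad X_{ij}=e(Y^*_{ij})-p_u(\xi_i,\xi_j)=Z_{ij}+R^*_{ij},
\]
where $B^h_{ij}=h(Y^0_{ij})-Eh(Y^0_{ij})$ and $Z_{ij}=e(Y^{*0}_{ij})-Ee(Y^{*0}_{ij})$. Each remainder $R^h$ or $R^*$ is the sum of two parts. Its \emph{deterministic part} has entries $O(\pi)$. Its \emph{sparse part} is bounded and vanishes where $I_{ij}=0$. Only the sparse part depends on the equilibrium.

Let $J_i=\{j:I_{ij}=1\}$. Bernstein's inequality gives, with high probability,
\begin{equation}\label{eq:J}
\max_i\#J_i\le2n\pi\lesssim n^{1/2},\qquad\max_{i\ne j}\#(J_i\cap J_j)\lesssim1 .
\end{equation}
Consider a $K\times K$ matrix, $K\le n$, whose pairs of opposite entries are independent, centered, and bounded. By the matrix Bernstein inequality \citep[Theorem 1.6]{Tr12}, its norm is at most $C(\sqrt{K\log n}+\log n)$ with probability at least $1-n^{-3}$. Let $B$ be any $B^h$ or any coordinate of $Z$. Since $B$ is independent of $I$,
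\begin{equation}\label{eq:B}
\|B\|\le C\sqrt{n\log n},\qquad\max_i\|B_{J_i\times J_i}\|\lesssim n^{1/4},\qquad\|R^h\|\le Cn\pi,\qquad\|R^h\|_F\lesssim n^{3/4}
\end{equation}
with high probability. The last two bounds follow from \eqref{eq:J}.

We also use \emph{orthogonality}: a product of centered variables from distinct dyads has mean zero, and two such products are uncorrelated unless they involve the same set of dyads. Below, $N_1$ stands for $N^{h_1}$, and similarly for the other arrays.

\begin{lemma}\label{lem:triad}
Let $W_1,W_2,W_3$ be diagonal matrices whose entries $w_{1i},w_{2i},w_{3i}\in[0,1]$ depend only on the types. Then
\[
\tr(W_1N_1W_2N_2W_3N_3)-\frac1n\sum_{i,j,k}w_{1i}w_{2j}w_{3k}T_{\xi_i\xi_j\xi_k}(h_1,h_2,h_3)\lesssim n^{2-\gamma}.
\]
\end{lemma}

\begin{proof}
Expand each $N$ as $B+R$.

\emph{Step 1: terms with zero, two, or three remainders.} The term with no remainder has second moment $O(n^3)$ by orthogonality. In a term with at least two remainders, split each into its two parts. A deterministic part has Frobenius norm $\lesssim n^{1/2}$. By $|\tr(A_1A_2A_3)|\le\|A_1\|_F\|A_2\|_F\|A_3\|$ and \eqref{eq:B}, any term containing one is $\lesssim n^{1/2+3/4+1/2}=n^{7/4}$. Three sparse parts are supported on the triangles of $I$, whose number is $\lesssim n^{3/2}$ by \eqref{eq:J}. With two sparse parts and one $B$, fix the agent $j$ shared by the two sparse factors. The remaining sum is a bilinear form of $B_{J_j\times J_j}$ in two bounded vectors, so it is $\lesssim n^{1/2}n^{1/4}$. Summing over $j$ gives $n^{7/4}$.

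It remains to treat the three terms with one remainder. By cyclic symmetry, it suffices to show that
\[
\sum_{i\ne j}R_{1,ij}\Omega_{ij},\qquad\text{where }\Omega_{ij}=w_{1i}w_{2j}\sum_kw_{3k}B_{2,jk}B_{3,ki},
\]
produces the term $S_{xyz}$ of \eqref{eq:T}. Hoeffding's inequality gives $\max_{i\ne j}|\Omega_{ij}|\lesssim n^{1/2}$. Let $\phi_{ij}(\mathbf v)$ be the value of $h_1$ at the reported outcome generated by $\zeta^{(1)}_{ij}$ and $\mathbf v$. Then
\[
R_{1,ij}=\big[h_1(\bar Y_{ij})-M_{1,ij}-B_{1,ij}\big]+I_{ij}\big[\phi_{ij}(\mathbf U_{ij})-\phi_{ij}(\mathbf u_{ij})\big].
\]
The first bracket is a bounded centered variable of dyad $ij$. By orthogonality it contributes $\lesssim n^{3/2}$. We are left with
\[
\Sigma=\sum_{i\ne j}I_{ij}\Omega_{ij}\big[\phi_{ij}(\mathbf U_{ij})-\phi_{ij}(\mathbf u_{ij})\big].
\]

\emph{Step 2: approximating $\mathbf U$ by a small family.} Let $\ell_i(x)=n^{-1}\sum_kX_{ki}\,p_u(\xi_k,x)^\top$. The definition of $U_{ij}$ gives
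\[
U_{ij}=u_{ij}+E_{ij}+\ell_i(\xi_j)+\ell_j(\xi_i)^\top+\frac1n\sum_kX_{ki}X_{kj}^\top+O(1/n),
\]
where $E_{ij}=E_{ji}^\top$ depends only on the types and $|E_{ij}|\le\delta_n$.

Partition $[0,1]^d$ into $\lceil n^\gamma\rceil^d$ equal cubes, and let $[j]$ be the center of the cube containing $\xi_j$. Compare $X$ with its baseline value using Lemma \ref{lem:base}, and apply Hoeffding's inequality to the baseline. Since $p_u$ is Lipschitz, we obtain $|\ell_i([j])|\le C\delta_n$ and $|\ell_i(\xi_j)-\ell_i([j])|\le C\delta_nn^{-\gamma}$ for all $i,j$. Round the entries of $\ell_i([j])$ and $\hat\theta_i-\theta(\xi_i)$ toward zero to multiples of $1/n$, and call the results $\lambda_{i[j]}$ and $\lambda_i$. The array $\lambda$ belongs to the set $\Lambda$ of all such grid arrays with entries at most $C\delta_n$ in absolute value and $\theta(\xi_i)+\lambda_i\in[0,1]$. This set depends only on the types, and $\log\#\Lambda\lesssim n^{1+\gamma d}$.

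Let $V_{ij}=n^{-1}\sum_kZ_{ki}Z_{kj}^\top$. With high probability $\max_{i\ne j}|V_{ij}|\le\delta_n$. For $\lambda\in\Lambda$, define
\[
\mathbf v_{ij}(\lambda)=\mathbf u_{ij}+\big(E_{ij}+V_{ij}+\lambda_{i[j]}+\lambda_{j[i]}^\top,\ \lambda_i,\ \lambda_j\big).
\]
This point is within $C\delta_n$ of $\mathbf u_{ij}$, so it lies in $\mathcal B_{ij}$.

We now bound $n^{-1}\sum_kX_{ki}X_{kj}^\top-V_{ij}$. By \eqref{eq:J}, the term with two factors $R^*$ is $\lesssim1/n$ uniformly. By Hoeffding's inequality, so are the terms that pair $Z$ with a deterministic part. What remains is $\Delta_{ij}+\Delta_{ji}^\top$, where each entry of $\Delta_{ij}$ has the form $n^{-1}\sum_{k\in J_i}\sigma_{ki}B_{kj}$ with bounded $\sigma_{ki}$. Whatever these coefficients are, \eqref{eq:B} gives
\[
\sum_i\sum_{j\in J_i}|\Delta_{ij}|^2\lesssim n\cdot n^{-2}\cdot n^{1/2}\cdot n^{1/2}=1 .
\]
Put $\eta_n=n^{-1/2-\gamma}(\log n)^2$. By Markov's inequality for the counting measure, the array $\lambda$ of each regular equilibrium satisfies
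\begin{equation}\label{eq:bad}
\#\{(i,j):I_{ij}=1,\ |\mathbf U_{ij}-\mathbf v_{ij}(\lambda)|>\eta_n\}\lesssim n^{1+2\gamma}.
\end{equation}

\emph{Step 3: linearization.} Condition on $I$ and $\zeta^{(0)}$, and fix $\lambda\in\Lambda$. Then $\Omega$ and $\mathbf v(\lambda)$ are fixed, and the $\zeta^{(1)}_{ij}$ are independent. The number of dyads with $I_{ij}=1$ is $\lesssim n^{3/2}$. By \eqref{eq:unstable}, each is unstable on the $\eta_n$-ball around $\mathbf v_{ij}(\lambda)$ with probability at most $C\eta_n/\pi\le Cn^{-\gamma}$. By Hoeffding's inequality, a union bound over $\Lambda$, and \eqref{eq:gamma}, the number of such unstable dyads is
\[
\lesssim n^{3/2-\gamma}+(n^{3/2}n^{1+\gamma d})^{1/2}\lesssim n^{3/2-\gamma}
\]
for all $\lambda\in\Lambda$ at once. Apart from these dyads and those in \eqref{eq:bad}, we have $\phi_{ij}(\mathbf U_{ij})=\phi_{ij}(\mathbf v_{ij}(\lambda))$ whenever $I_{ij}=1$. Replacing $\mathbf U_{ij}$ by $\mathbf v_{ij}(\lambda)$ therefore changes $\Sigma$ by $\lesssim n^{1/2}(n^{3/2-\gamma}+n^{1+2\gamma})\lesssim n^{2-\gamma}$. By the same union bound, the resulting sum differs from its conditional mean by $\lesssim n^{1/2}(n^{3/2}n^{1+\gamma d})^{1/2}\le n^{2-\gamma}$, uniformly in $\lambda$.

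Let $q_{ij}(\mathbf v)$ be the mean of $h_1$ at the reported outcome generated by $\zeta_{ij}$ and $\mathbf v$. It has bounded first and second derivatives on $\mathcal B_{ij}$. Because the outcome under $\zeta^{(0)}_{ij}$ is constant there,
\[
E[\phi_{ij}(\mathbf v)-\phi_{ij}(\mathbf u_{ij})]=\pi^{-1}[q_{ij}(\mathbf v)-q_{ij}(\mathbf u_{ij})],\qquad\mathbf v\in\mathcal B_{ij}.
\]
The second-order Taylor terms total $\lesssim n^{3/2}n^{1/2}\delta_n^2/\pi\lesssim n^{3/2}$. Hence
\begin{equation}\label{eq:lin}
\Sigma-\sum_{i\ne j}\frac{I_{ij}}\pi\,\Omega_{ij}\,\big\langle\nabla q_{ij}(\mathbf u_{ij}),\mathbf v_{ij}(\lambda)-\mathbf u_{ij}\big\rangle\lesssim n^{2-\gamma}.
\end{equation}

\emph{Step 4: evaluating the linear term.} The $\Omega_{ij}$ of different dyads are centered, uncorrelated, and independent of $I$, and $E\Omega_{ij}^2\le Cn$. Thus, for deterministic coefficients $\sigma_{ij}$,
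\begin{equation}\label{eq:orth}
E\Big(\sum_{i\ne j}\frac{I_{ij}}\pi\Omega_{ij}\sigma_{ij}\Big)^2\le\frac{Cn}\pi\sum_{i\ne j}\sigma_{ij}^2 .
\end{equation}
So the terms $E_{ij}$ contribute $\lesssim n^{5/4}$ to \eqref{eq:lin}. The contribution of $\lambda$ is a linear form in $\lambda$. Each pair $(i,j)$ enters a bounded number of its coefficients, so by \eqref{eq:orth} their expected sum of squares is at most $Cn^3/\pi$. Every $\lambda\in\Lambda$ has squared Euclidean norm $\lesssim n^{\gamma d}$. By the Cauchy--Schwarz inequality, this contribution is $\lesssim n^{7/4+\gamma d/2}\le n^{2-\gamma}$, uniformly in $\lambda$.

Only $V$ remains. Replacing $I_{ij}/\pi$ by $1$ in its contribution costs $\lesssim n^{5/4}$, because the conditional variance given $\zeta^{(0)}$ is $\lesssim n^2/\pi$. Coordinate $0$ of $Z$ vanishes, so we are left with
\[
\frac1n\sum_{i\ne j}\sum_{k,k'}w_{1i}w_{2j}w_{3k}\sum_{l,l'=1}^2a^{ll'}_{\xi_i\xi_j}(h_1)\,B_{2,jk}B_{3,ki}\,Z_{k'i,l}\,Z_{k'j,l'} .
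\]
Terms with $k\ne k'$ involve four distinct dyads. By orthogonality their contribution has second moment $O(n^2)$. Each term with $k=k'$ is independent of all but $O(n)$ others, so these contribute a variance of $O(n^2)$. Their means factor over the dyads $jk$ and $ki$, and
\[
E[B_{2,jk}Z_{kj,l'}]=m^{3-l'}_{\xi_j\xi_k}(h_2)+O(\pi),\qquad E[B_{3,ki}Z_{ki,l}]=m^l_{\xi_k\xi_i}(h_3)+O(\pi).
\]
The sum therefore equals $n^{-1}\sum_{i,j,k}w_{1i}w_{2j}w_{3k}S_{\xi_i\xi_j\xi_k}(h_1,h_2,h_3)$ up to an error $\lesssim n^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:feas}
Let $W_1,W_2,W_3$ be as in Lemma \ref{lem:triad}. Let $\hat W_1,\hat W_2,\hat W_3$ be data-dependent diagonal matrices with entries in $[0,1]$ and $\|\hat W_t-W_t\|\lesssim n^{(\gamma-1)/2}$. Then
\[
\tr(\hat W_1\hat N_1\hat W_2\hat N_2\hat W_3\hat N_3)-\tr(W_1N_1W_2N_2W_3N_3)\lesssim n^{2-\gamma}.
\]
\end{lemma}

\begin{proof}
We first replace $\hat N$ by $N$, and we drop the superscript $h$. The kernel $Q_{xy}(h)$ has the form $\sum_{t,t'\in\{0,1\}}\theta(x)^t\theta(y)^{t'}Q^{tt'}(x,y)$ with smooth $Q^{tt'}$. Approximate each $Q^{tt'}$ by piecewise Taylor polynomials in $x$. This gives, for every $K$, a matrix of rank at most $K$ that is entrywise within $CK^{-s/d}$ of $M$. The singular values of $M$ thus satisfy $K\sigma_{2K}^2\le\sum_{j>K}\sigma_j^2\le Cn^2K^{-2s/d}$. Since $2s\ge d+1$, we get $\sigma_K\le CnK^{-1-1/(2d)}$. Splitting the sum at $K=n^{d/(2d+1)}$ yields
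\[
\sum_K\min\{\sigma_K,t_n\}\lesssim n^{1-\gamma}.
\]

By \eqref{eq:B}, $\|H-M\|\le t_n/2$ with high probability. Let $\hat M$ be the part of $H$ that the estimator deletes, so $\|\hat M-M\|\le3t_n/2$. Let $K=\#\{j:\sigma_j>t_n/2\}$, and let $M_K$ be the rank-$K$ truncation of $M$. Weyl's inequality gives $\mathrm{rank}\,\hat M\le K$. Hence $\hat M-M_K$ has rank at most $2K$ and norm at most $2t_n$, and
\[
\|\hat M-M\|_*\le4Kt_n+\sum_{j>K}\sigma_j\lesssim n^{1-\gamma}.
\]
Now $\hat N-N$ is the off-diagonal part of $M-\hat M$, and removing the diagonal at most doubles either norm. So $\|\hat N-N\|_*\lesssim n^{1-\gamma}$, while $\|\hat N\|$ and $\|N\|$ are $\lesssim n^{1/2}$. Replacing the three matrices one at a time changes the trace by $\lesssim n^{2-\gamma}$.

Next write $\hat W_t=W_t+\Delta_t$ and expand. A term with at least two factors $\Delta_t$ is $\lesssim n\cdot n^{\gamma-1}n^{3/2}=n^{3/2+\gamma}$. In a term with one such factor, say $\Delta_1$, replacing any $N$ by $B$ costs $\lesssim n^{(\gamma-1)/2}n^{3/4}\,n\,n^{1/2}=n^{7/4+\gamma/2}$. Here we used Frobenius norms for $R$ and for one other factor. Finally, each diagonal entry of $B_1W_2B_2W_3B_3$ has second moment $O(n^2)$ by orthogonality. So $\tr(\Delta_1B_1W_2B_2W_3B_3)\lesssim n^{(\gamma-1)/2}n^2$. By \eqref{eq:gamma}, all these bounds are at most $n^{2-\gamma}$.
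\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The functions $\theta$, $Q$, $T$, and $\Gamma$ are Lipschitz in the types, and $D(x,y)\le C|x-y|$. Suppose $D(x,y)=0$ for $x,y\in\mathcal X$. Then $\Gamma(x,\cdot)=\Gamma(y,\cdot)$ on $\mathcal X$, so
\[
\int\sum_g\big(Q_{xz}(\{g\})-Q_{yz}(\{g\})\big)^2d\mu(z)=\Gamma(x,x)-2\Gamma(x,y)+\Gamma(y,y)=0 .
\]
Assumption \ref{A4} gives $x=y$. By compactness, $\varpi(b)\to0$ as $b\to0$. Also $n^{-\gamma}b_n^{-3d}\le n^{-\gamma/4}$, so the bound in the theorem tends to zero.

Lemma \ref{lem:base} and Hoeffding's inequality give $\max_{i\ne l}|\hat\Gamma_{il}-\Gamma(\xi_i,\xi_l)|\le C\delta_n$. Hence $\max_{i,j}|\hat D^2_{ij}-D^2(\xi_i,\xi_j)|\le C\delta_n$. Define $w^i_j=\max\{0,1-D^2(\xi_i,\xi_j)/b_n^2\}$. Then $\|\hat W^i-W^i\|\le C\delta_nb_n^{-2}\lesssim n^{(\gamma-1)/2}$.

We next bound $\bar w^i=n^{-1}\tr W^i$ from below. Partition the cube into $O(b_n^{-d})$ cells on each of which $D^2\le b_n^2/2$. Let $n_i$ be the number of agents in the cell of agent $i$, so that $\bar w^i\ge n_i/(2n)$. By exchangeability of the types, $E[n/n_i]=E\sum_j1/n_j$, which is the expected number of occupied cells. Markov's inequality gives $1/\bar w^i\lesssim b_n^{-d}$. If $\mathcal X$ is finite, it gives $1/\bar w^i\lesssim1$.

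Apply Lemmas \ref{lem:triad} and \ref{lem:feas} to $W^i,W^j,W^k$ and divide by $n^2\bar w^i\bar w^j\bar w^k$. The estimated denominator has relative error $\lesssim n^{(\gamma-1)/2}b_n^{-d}$. Therefore, up to an error $\lesssim n^{-\gamma}b_n^{-3d}$, the estimator $\hat T_{ijk}$ is a weighted average of values of $T$ at types within $\varpi(b_n)$ of $(\xi_i,\xi_j,\xi_k)$. The same holds for $\hat Q_{ij}$, because $\|H-M\|\lesssim n^{1/2}$. Since $Q$ and $T$ are Lipschitz, the bound follows. If $\mathcal X$ is finite, the powers of $b_n^{-d}$ are not needed and $\varpi(b_n)=0$ for large $n$. None of the probability bounds depends on $(i,j,k)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
Under the stated conditions, the formulas of Theorem \ref{thm:id}(i) and (ii) are continuous at the true $(Q,T)$. In part (iii), the true criterion vanishes only at $\chi$. Since the leading coefficient is nonzero, the minimizers for nearby cubics stay in a compact set and converge to $\chi$ as the coefficients converge. Thus, for almost every type, or pair of types, the estimation error tends to zero with the deterministic bound of Theorem \ref{thm:est}. The errors are bounded by one, so dominated convergence shows that their expectations tend to zero, uniformly over the labels of the agents. This proves all the claims.
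\end{proof}

\end{document}
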